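# A Short Finite Time Analysis of Average Reward Actor-Critic with Deterministic Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic algorithms with target networks are hard to analyse because the critic and its target feed errors back to each other. Saxena, Khastagir, Kolathaya and Bhatnagar (2023) obtained a sample complexity of order $\epsilon^{-2.5}$ for such an algorithm under the average reward criterion, on-policy and off-policy, by solving a cyclic system of error bounds. In this work we prove both results from a single energy inequality. When the target error is measured with the feature covariance, the feedback is removed by completing a square. The proof is self-contained and gives a slightly stronger theorem: it needs no large regularisation coefficient, and the error floor due to the batch size disappears.

## 1 Introduction

Actor-critic methods for continuous control usually bootstrap from a target network, which is a running average of the critic's weights. Under the average reward criterion the critic must also estimate the average reward, and this estimate has a target of its own. Four coupled recursions therefore follow a fixed point that moves with the policy.

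Saxena et al. (2023) studied this scheme for deterministic policies and linear critics. Their main theorem is a finite time bound with an on-policy and an off-policy form (their Theorems 4.8 and 4.9). After $T$ updates with batches of size $M$,

$$
\min_{0\le t<T}\mathbb E\|g_t\|^2\le O(T^{-2/5})+3C_\pi^2\Big(C_{a\phi}^2\tau^2+\frac4M C_\pi^2C_{w_\epsilon}^2\Big)+O(W_\theta^2). \tag{1}
$$

Here $g_t$ is the policy gradient or its off-policy approximation, $\tau$ is the function approximation error, and the $C$'s are problem constants. The quantity $W_\theta$ is the distance to the behaviour policy and is zero on-policy.

Their proof bounds each of the four critic errors in terms of the others, solving a quadratic inequality each time. It then substitutes these bounds around the cycles of a dependency graph. The substitution closes only if the stability margin $\lambda$ of the critic exceeds $1+\sqrt{136}$. Two of the estimates are derived again for the off-policy case.

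We avoid this system by using the fact that the two states of a sampled transition have the same law. As a result, the critic weights do not enter the mean update of the average reward estimate. The same fact, with a suitable norm for the target error, turns the feedback between critic and target into a square of the right sign. Our contributions are as follows:

- We control all four critic errors by one energy inequality, which is the same on-policy and off-policy.
- We deduce (1) for every $\lambda>0$, and in particular for every positive regularisation coefficient.
- We show that the $1/M$ term in (1) can be dropped, so batches of size one suffice.

Section 2 sets up the model and Section 3 recalls the algorithm. Section 4 states the results, Section 5 discusses related work, and Section 6 concludes. All proofs are in the Appendix, and they invoke no result from the cited papers. We refer to Saxena et al. (2023) as [SKKB].

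## 2 Preliminaries

Consider a Markov decision process with states in $\mathbb R^n$, actions in $\mathbb R^m$, reward $R(s,a)$ and transition kernel $P(\cdot|s,a)$. A deterministic policy $\pi_\theta$, $\theta\in\mathbb R^k$, induces $R_\theta(s)=R(s,\pi_\theta(s))$ and $P_\theta(\cdot|s)=P(\cdot|s,\pi_\theta(s))$. We write $\nu f=\int f\,d\nu$. The total variation norm of a signed measure is $\|\cdot\|_1$, and $\|\cdot\|$ is the Euclidean or operator norm.

**Assumption 2.1.** Each $P_\theta$ has a stationary law $\nu_\theta$. There are $C_0<\infty$ and $\kappa\in(0,1)$ such that $\|P_\theta^j(\cdot|s)-\nu_\theta\|_1\le C_0\kappa^j$ for all $\theta,s,j$.

This is the uniform ergodicity of [SKKB, Assumption 3.3].

### 2.1 Average Reward MDPs

The average reward and the differential value functions are

$$
\rho(\theta)=\nu_\theta R_\theta,\qquad V_\theta=\sum_{j\ge0}\big(P_\theta^jR_\theta-\rho(\theta)\big),\qquad Q_\theta(s,a)=R(s,a)-\rho(\theta)+\int V_\theta(s')P(ds'|s,a).
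$$

**Assumption 2.2.** The rewards $R_\theta(s)$ are uniformly bounded. The maps $\theta\mapsto R_\theta(s)$ and $\theta\mapsto P_\theta(\cdot|s)$ are Lipschitz uniformly in $s$, the latter in $\|\cdot\|_1$. The derivatives $\nabla_aQ_\theta$ and $\nabla_\theta\pi_\theta\in\mathbb R^{k\times m}$ exist, and $\|\nabla_\theta\pi_\theta\|\le C_\pi$.

The bounds follow from [SKKB, Assumptions 4.2, 4.4, A.1, A.2]. Their Lipschitz bound on transition densities gives ours because they work with a state space of finite volume (see their Lemma A.32). Under our two assumptions $V_\theta$ is uniformly bounded and $Q_\theta(s,\pi_\theta(s))=V_\theta(s)$.

### 2.2 Policy Gradient Theorem

Put $\psi_\theta(s)=\nabla_\theta\pi_\theta(s)\,\nabla_aQ_\theta(s,a)|_{a=\pi_\theta(s)}$. We need two known facts, which we prove in Appendix A.1.

**Lemma 2.3.** (a) The map $\theta\mapsto\nu_\theta$ is Lipschitz in $\|\cdot\|_1$. (b) The function $\psi_\theta(s)$ is uniformly bounded, and $\nabla\rho(\theta)=\nu_\theta\psi_\theta$.

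For a behaviour policy with parameter $\theta^\mu$, the approximate off-policy gradient is $\widehat{\nabla\rho}(\theta)=\nu_{\theta^\mu}\psi_\theta$.

## 3 The Average Reward Algorithm

### 3.1 On-Policy and Off-Policy Sampling

Let $\tilde\theta$ be the parameter of the policy that generates the data. Thus $\tilde\theta=\theta$ on-policy and $\tilde\theta=\theta^\mu$ off-policy. Let $\mathsf E_\theta$ denote expectation over one transition

$$
s\sim\nu_{\tilde\theta},\qquad s'\sim P_{\tilde\theta}(\cdot|s),\qquad r=R_{\tilde\theta}(s). \tag{2}
$$

Then $g(\theta):=\mathsf E_\theta[\psi_\theta(s)]$ equals $\nabla\rho(\theta)$ on-policy and $\widehat{\nabla\rho}(\theta)$ off-policy.

### 3.2 Compatible Function Approximation

The critic is $Q^w(s,a)=\phi_\theta(s,a)^\top w$ with $w\in\mathbb R^k$. Write $\phi_\theta(s)=\phi_\theta(s,\pi_\theta(s))$, and let $J_\theta(s)$ be the Jacobian of $\phi_\theta(s,a)$ in $a$ at $a=\pi_\theta(s)$.

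**Assumption 3.1.** We have $\|\phi_\theta(s)\|\le1$ and $\|J_\theta(s)\|\le C_{a\phi}$, and $\theta\mapsto\phi_\theta(s)$ is Lipschitz uniformly in $s$. The features are compatible, that is, $J_\theta=\nabla_\theta\pi_\theta$.

These are [SKKB, Assumptions 4.1, 4.5, A.9] and the compatibility condition used in their actor estimates. For a transition we abbreviate

$$
\phi=\phi_\theta(s),\qquad \phi'=\phi_\theta(s'),\qquad G=\nabla_\theta\pi_\theta(s)J_\theta(s)^\top .
$$

By stationarity in (2), **$\phi$ and $\phi'$ have the same law**, both on-policy and off-policy.

As in [SKKB], $w^*_\epsilon(\theta)$ denotes the minimiser of $\mathsf E_\theta\|\nabla_aQ_\theta(s,a)|_{a=\pi_\theta(s)}-J_\theta(s)^\top w\|^2$. By compatibility, its normal equations read

$$
\mathsf E_\theta[G]\,w_\epsilon^*(\theta)=g(\theta). \tag{3}
$$

### 3.3 Actor-Critic Update Rule

Let $\widehat{\mathsf E}_t$ denote the mean over the $t$-th batch of $M\ge1$ transitions, evaluated at $\theta=\theta_t$. Let $\Gamma$ be the projection onto a compact convex set $B$, and let $\eta\ge0$ be the regularisation coefficient. Starting from fixed initial values with $w_0\in B$, the recursions analysed in [SKKB] (Algorithms 2 and 3) are

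$$
\begin{aligned}
w_{t+1}&=\Gamma(w_t+\alpha_t\hat f_t), & \hat f_t&=\widehat{\mathsf E}_t\big[(r-\bar\rho_t+{\phi'}^{\top}\bar w_t-\phi^\top w_t)\phi\big]-\eta w_t,\\
\rho_{t+1}&=\rho_t+\alpha_t\hat\ell_t, & \hat\ell_t&=\widehat{\mathsf E}_t\big[r-\rho_t+(\phi'-\phi)^\top\bar w_t\big],\\
\bar w_{t+1}&=\bar w_t+\beta_t(w_{t+1}-\bar w_t), & \bar\rho_{t+1}&=\bar\rho_t+\beta_t(\rho_{t+1}-\bar\rho_t),\\
\theta_{t+1}&=\theta_t+\gamma_t\widehat{\mathsf E}_t[G]\,w_t .
\end{aligned} \tag{4}
$$

The step sizes have arbitrary positive constants $C_\alpha,C_\beta,C_\gamma$:

$$
\alpha_t=\frac{C_\alpha}{(1+t)^\sigma},\qquad\beta_t=\frac{C_\beta}{(1+t)^u},\qquad\gamma_t=\frac{C_\gamma}{(1+t)^v},\qquad0<\sigma\le u<v<1 .
$$

## 4 Convergence Analysis

We state the remaining assumptions and then the results. Some of these assumptions appear in [SKKB] inside proofs rather than as numbered hypotheses, so we indicate where each is used.

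**Assumption 4.1.** Given the past, each transition in batch $t$ has the law (2) with $\theta=\theta_t$.

This is the sampling model of [SKKB]; see the comment after their Assumption 3.3 and their Lemmas A.18 and A.24. We do not need independence within a batch.

**Assumption 4.2.** Let $A(\theta)=\mathsf E_\theta[\phi(\phi'-\phi)^\top]-\eta I$. There is $\lambda>0$ with $x^\top A(\theta)x\le-\lambda\|x\|^2$ for all $x$ and $\theta$. The temporal difference (TD) solution

$$
w^*(\theta)=-A(\theta)^{-1}\,\mathsf E_\theta\big[(r-\rho(\theta))\phi\big] \tag{5}
$$

satisfies $w^*(\theta_t)\in B$ for all $t$.

The first part is the purpose of their lower bound on $\eta$. It holds with $\lambda=\eta$ whenever $\eta>0$, because equality of the laws of $\phi$ and $\phi'$ gives

$$
x^\top A(\theta)x=-\tfrac12\mathsf E_\theta\big[((\phi'-\phi)^\top x)^2\big]-\eta\|x\|^2 .
$$

Definition (5) is that of their Lemmas A.26 and A.35. The inclusion in $B$ is used in the projection step of their Lemma A.18.

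**Assumption 4.3.** The gradient $\nabla\rho$ is Lipschitz.

This is the smoothness condition of their Lemma A.17.

### 4.1 Finite Time Analysis

Write $\langle Z_t\rangle=\frac1T\sum_{t<T}\mathbb EZ_t$ for a time average. Put

$$
\tau_t=\|w^*(\theta_t)-w^*_\epsilon(\theta_t)\|,\qquad W_t=\|\theta_t-\tilde\theta_t\|,\qquad\tau^2=\sup_t\mathbb E\tau_t^2,\qquad W_\theta^2=\sup_t\mathbb EW_t^2 .
$$

These $\tau$ and $W_\theta$ are no larger than the pathwise bounds of the same name in [SKKB]. The rate of convergence is

$$
\delta_T=\frac1{T\gamma_{T-1}}+\Big\langle\alpha_t+\frac{\gamma_t^2}{\beta_t^2}\Big\rangle .
$$

For their choice $\sigma=u=2/5$ and $v=3/5$, each of the three terms is $O(T^{-2/5})$.

Throughout, the constants in $O(\cdot)$ are deterministic. They depend only on the constants in the assumptions, on $\eta$ and $B$, on the step size parameters and on the initial critic values. In particular they do not depend on $t$, $T$ or $M$.

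#### 4.1.1 On-Policy Analysis

**Theorem 4.4.** Under Assumptions 2.1, 2.2, 3.1 and 4.1–4.3, the on-policy algorithm satisfies

$$
\min_{0\le t<T}\mathbb E\|\nabla\rho(\theta_t)\|^2\le\big\langle\|\nabla\rho(\theta_t)\|^2\big\rangle\le O(\delta_T)+2C_\pi^2C_{a\phi}^2\tau^2 .
$$

*Proof.* See Appendix A.2. ∎

#### 4.1.2 Off-Policy Analysis

**Theorem 4.5.** Under the same assumptions, the off-policy algorithm satisfies

$$
\min_{0\le t<T}\mathbb E\|\widehat{\nabla\rho}(\theta_t)\|^2\le\big\langle\|\widehat{\nabla\rho}(\theta_t)\|^2\big\rangle\le O(\delta_T)+2C_\pi^2C_{a\phi}^2\tau^2+O(W_\theta^2).
$$

The same bound holds for the true gradient $\nabla\rho$.

*Proof.* See Appendix A.2. ∎

With $\sigma=u=2/5$ and $v=3/5$, the two theorems imply (1). The vanishing term falls below $\epsilon$ after $O(\epsilon^{-2.5})$ updates, for any batch size.

The off-policy argument of [SKKB, Lemma A.23] uses smoothness of the surrogate $\nu_{\theta^\mu}V_\theta$ in place of Assumption 4.3, and identifies its gradient with $\widehat{\nabla\rho}$. That identification omits the dependence of $Q_\theta$ on $\theta$. For example, with a single state the surrogate is zero while $\widehat{\nabla\rho}=\nabla R_\theta$. We therefore use $\rho$ in both cases. Whenever $\widehat{\nabla\rho}$ is Lipschitz and is the gradient of a bounded function, our actor step also runs with that function in place of $\rho$ and gives the displayed bound.

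## 5 Related Work

The algorithm and the bound (1) are due to Saxena et al. (2023), and theirs is the only earlier proof of (1) that we know. Deterministic policy gradients and their compatible features come from Silver et al. (2014). Xiong et al. (2022) gave a finite time analysis in the discounted setting. The regularised critic with a target network is that of Zhang et al. (2021).

The closest precedent for our key inequality, Lemma A.1, is Lee and He (2019). For a fixed policy and discounted rewards, they proved asymptotic convergence of TD learning with an averaged target, for every constant ratio of the two step sizes. Barakat et al. (2022) obtained $\tilde O(\epsilon^{-3})$ for a discounted target-based actor-critic with three separated timescales and Markovian samples. More recently, Lee (2026) studied the stability of soft target updates in linear Q-learning. The use of stationarity to show that the TD matrix is dissipative goes back to Tsitsiklis and Van Roy; see their 1999 paper for average reward. Ollivier (2018) and Liu and Olshevsky (2021) express it through the Dirichlet form, as in the identity after Assumption 4.2. Lemma A.1 extends that identity, as an inequality, to the critic and its target together.

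Our other tools are standard. The exponents $2/5$ and $3/5$ and the summation by parts are as in Wu et al. (2020), and the ascent step follows Ghadimi and Lan (2013). Lemma 2.3(a) is a perturbation bound of the type proved by Mitrophanov (2005). Lemma 2.3(b) is [SKKB, Theorem 3.1], which we derive from the performance difference identity (see Cao, 2007).

Combining several errors in one Lyapunov function is also familiar, for example from Shen and Chen (2022). Their theorem requires a fixed point with Lipschitz derivative and arranges the auxiliary sequences in a chain, so it does not directly cover (4). Without target networks, Olshevsky and Gharesifard (2023) and Chen and Zhao (2023) obtain complexity $\tilde O(\epsilon^{-2})$ for single-timescale algorithms with stochastic policies.

## 6 Conclusion and Future Work

We derived the on-policy and off-policy finite time bounds of Saxena et al. from one energy inequality. The step that makes this possible is to weight the target error by the feature covariance. Like the original analysis, ours assumes stationary samples and a linear critic. It would be interesting to apply the same energy to samples from a single trajectory or from a growing replay buffer.

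## Appendix A: Lemmas and Theorems

### A.1 Lemma for Policy Gradient

*Proof of Lemma 2.3.* (a) The signed measure $\xi=\nu_{\theta'}(P_{\theta'}-P_\theta)=\nu_{\theta'}-\nu_{\theta'}P_\theta$ has total mass zero, and $\|\xi\|_1=O(\|\theta'-\theta\|)$. Hence

$$
\|\xi P_\theta^j\|_1=\Big\|\int\xi(ds)\big(P_\theta^j(\cdot|s)-\nu_\theta\big)\Big\|_1\le C_0\kappa^j\|\xi\|_1 .
$$

The series $\sum_{j\ge0}\xi P_\theta^j$ telescopes to $\nu_{\theta'}-\nu_\theta$, which proves (a).

(b) Fix $\theta$ and put

$$
\Delta_{\theta'}=Q_\theta(\cdot,\pi_{\theta'}(\cdot))-V_\theta=R_{\theta'}-\rho(\theta)+P_{\theta'}V_\theta-V_\theta .
$$

This function vanishes at $\theta'=\theta$ and is uniformly Lipschitz in $\theta'$. Its gradient at $\theta'=\theta$ is $\psi_\theta$, which is therefore uniformly bounded. Stationarity of $\nu_{\theta'}$ and part (a) give

$$
\rho(\theta')-\rho(\theta)=\nu_{\theta'}\Delta_{\theta'}=\nu_\theta\Delta_{\theta'}+O(\|\theta'-\theta\|^2).
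$$

Dominated convergence now yields $\nabla\rho(\theta)=\nu_\theta\psi_\theta$. ∎

### A.2 Finite Time Analysis

Let $\mathbb E_t$ denote expectation given the past before batch $t$. We use $\gamma_t=O(\beta_t)$ and $\beta_t=O(\alpha_t)$ without comment. Two routine facts, Lemmas A.3 and A.4, are proved independently in Section A.2.2.

#### A.2.1 Main Lemmas and Theorems

Collect the four critic errors in $e_t=(x_t,p_t,y_t,q_t)$, where

$$
x_t=w_t-w^*(\theta_t),\qquad p_t=\rho_t-\rho(\theta_t),\qquad y_t=\bar w_t-w^*(\theta_t),\qquad q_t=\bar\rho_t-\rho(\theta_t).
$$

For $e=(x,p,y,q)$ put $f_\theta(e)=\mathsf E_\theta[({\phi'}^{\top}y-\phi^\top x-q)\phi]-\eta x$. The mean updates are

$$
\mathbb E_t\hat f_t=f_{\theta_t}(e_t),\qquad\mathbb E_t\hat\ell_t=\rho(\tilde\theta_t)-\rho_t=-p_t+O(W_t). \tag{6}
$$

The first identity follows from (5). The second uses $\mathsf E_\theta[\phi'-\phi]=0$ and the boundedness of $\nabla\rho$.

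Set $\Sigma_\theta=\mathsf E_\theta[\phi\phi^\top]+\frac\lambda4I$ and $c=\frac2\lambda+\frac\lambda4$. The energies of the critic and of its target are

$$
U_t=\|x_t\|^2+cp_t^2,\qquad\bar U_t=y_t^\top\Sigma_{\theta_t}y_t+cq_t^2 .
$$

The next lemma bounds the sum of their first-order rates of change.

**Lemma A.1.** For all $\theta$ and $e=(x,p,y,q)$,

$$
\mathcal D_\theta(e):=2x^\top f_\theta(e)-2cp^2+2y^\top\Sigma_\theta(x-y)+2cq(p-q)\le-\frac\lambda4\|e\|^2 .
$$

*Proof.* Put $X=\phi^\top x$, $X'={\phi'}^{\top}x$ and $Y={\phi'}^{\top}y$. Since $\mathsf E_\theta[\phi\phi^\top]=\mathsf E_\theta[\phi'{\phi'}^{\top}]$,

$$
\begin{aligned}
\mathcal D_\theta(e)={}&\mathsf E_\theta\big[2X(Y-X)+2Y(X'-Y)\big]-2\eta\|x\|^2\\
&-2q\,\mathsf E_\theta X+\tfrac\lambda2\,y^\top(x-y)-2c(p^2-pq+q^2).
\end{aligned} \tag{7}
$$

Complete the square in $Y$:

$$
2X(Y-X)+2Y(X'-Y)=\tfrac12(X+X')^2-2X^2-\tfrac12(X+X'-2Y)^2 .
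$$

Drop the last square and use $\mathsf E_\theta[(X')^2]=\mathsf E_\theta[X^2]$. The first line of (7) is then at most

$$
\mathsf E_\theta[XX'-X^2]-2\eta\|x\|^2=x^\top A(\theta)x-\eta\|x\|^2\le-\lambda\|x\|^2 .
$$

By $|X|\le\|x\|$ and Young's inequality, the three terms on the second line are at most

$$
\tfrac\lambda2\|x\|^2+\tfrac2\lambda q^2,\qquad\tfrac\lambda4\big(\|x\|^2-\|y\|^2\big),\qquad-c(p^2+q^2),
$$

respectively. Adding the four bounds proves the lemma. ∎

**Lemma A.2.** $\langle\|e_t\|^2\rangle=O(\delta_T+W_\theta^2)$.

*Proof.* By Lemma A.3, $e_t$, $\hat f_t$ and $\hat\ell_t$ are bounded, while $w^*(\theta_t)$, $\rho(\theta_t)$ and $\Sigma_{\theta_t}$ move by $O(\gamma_t)$ per step. The projection is nonexpansive and fixes both $w_t$ and $w^*(\theta_{t+1})$. So $w_t$ and $\rho_t$ move by $O(\alpha_t)$, and (4) gives

$$
\begin{aligned}
\|x_{t+1}\|&\le\|x_t+\alpha_t\hat f_t+O(\gamma_t)\|, & y_{t+1}&=y_t+\beta_t(x_t-y_t)+O(\alpha_t\beta_t+\gamma_t),\\
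p_{t+1}&=p_t+\alpha_t\hat\ell_t+O(\gamma_t), & q_{t+1}&=q_t+\beta_t(p_t-q_t)+O(\alpha_t\beta_t+\gamma_t).
\end{aligned}
$$

Expand the squares. The change of $\Sigma_{\theta_t}$ contributes $O(\gamma_t\|y_{t+1}\|^2)=O(\gamma_t\|y_t\|+\beta_t^2)$ to $\bar U_{t+1}$. Thus

$$
\begin{aligned}
U_{t+1}-U_t&\le2\alpha_t\big(x_t^\top\hat f_t+cp_t\hat\ell_t\big)+O\big(\alpha_t^2+\gamma_t\|e_t\|\big),\\
\bar U_{t+1}-\bar U_t&\le2\beta_t\big(y_t^\top\Sigma_{\theta_t}(x_t-y_t)+cq_t(p_t-q_t)\big)+O\big(\alpha_t\beta_t+\gamma_t\|e_t\|\big).
\end{aligned}
$$

Divide each line by its own step size and add. By (6), Lemma A.1 and Young's inequality,

$$
\begin{aligned}
\mathbb E_t\Big[\frac{U_{t+1}-U_t}{\alpha_t}+\frac{\bar U_{t+1}-\bar U_t}{\beta_t}\Big]
&\le\mathcal D_{\theta_t}(e_t)+O\Big(\alpha_t+\Big(\frac{\gamma_t}{\beta_t}+W_t\Big)\|e_t\|\Big)\\
&\le-\frac\lambda8\|e_t\|^2+O\Big(\alpha_t+\frac{\gamma_t^2}{\beta_t^2}+W_t^2\Big).
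\end{aligned}
$$

Both energies are bounded, so by Lemma A.4 the time average of the left side is $O(\delta_T)$ in absolute value. Taking time averages proves the lemma. ∎

*Proof of Theorems 4.4 and 4.5.* Write $n_t=\nabla\rho(\theta_t)$ and $g_t=g(\theta_t)$. Let $h_t=\mathsf E_{\theta_t}[G]\,w_t$ be the mean direction of the actor. By Lemma 2.3 and (3),

$$
\|n_t-g_t\|=O(W_t),\qquad\|h_t-g_t\|\le C_\pi C_{a\phi}\big(\tau_t+\|x_t\|\big). \tag{8}
$$

Assumption 4.3 and $\theta_{t+1}-\theta_t=O(\gamma_t)$ give

$$
\frac2{\gamma_t}\mathbb E_t\big[\rho(\theta_{t+1})-\rho(\theta_t)\big]\ge2n_t^\top h_t-O(\gamma_t)\ge\|n_t\|^2-\|n_t-h_t\|^2-O(\gamma_t).
$$

Take time averages and apply Lemma A.4 to the bounded sequence $\rho(\theta_t)$. Then use (8), the inequality $(a+b)^2\le\frac43a^2+4b^2$ and Lemma A.2:

$$
\langle\|n_t\|^2\rangle\le\langle\|n_t-h_t\|^2\rangle+O(\delta_T)\le\tfrac43C_\pi^2C_{a\phi}^2\tau^2+O(\delta_T+W_\theta^2).
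$$

On-policy $W_\theta=0$, and Theorem 4.4 follows. Off-policy, (8) also gives $\|g_t\|^2\le\frac43\|n_t\|^2+O(W_t^2)$. Since $(4/3)^2<2$, Theorem 4.5 follows. ∎

#### A.2.2 Auxiliary Lemmas

**Lemma A.3.** The quantities $e_t$, $\hat f_t$ and $\hat\ell_t$ are $O(1)$. Each of $\theta_t$, $\rho(\theta_t)$, $w^*(\theta_t)$ and $\Sigma_{\theta_t}$ changes by $O(\gamma_t)$ from time $t$ to time $t+1$.

*Proof.* Both $w_t$ and $w^*(\theta_t)$ lie in $B$. After finitely many steps $\alpha_t,\beta_t\le1$. From then on each of $\bar w_{t+1}$, $\rho_{t+1}$ and $\bar\rho_{t+1}$, considered in this order, is a convex combination of its previous value and a bounded quantity. This proves the first claim. Since $\|G\|\le C_\pi C_{a\phi}$, we also have $\theta_{t+1}-\theta_t=O(\gamma_t)$.

It remains to show that $\rho$, $\Sigma$ and $w^*$ are Lipschitz in $\theta$. For $\rho$ this follows from Lemma 2.3(b). By Lemma 2.3(a) and Assumption 2.2, the law of $(s,s')$ in (2) is Lipschitz in $\theta$ in $\|\cdot\|_1$. Hence the $\mathsf E_\theta$-mean of any bounded integrand that is uniformly Lipschitz in $\theta$ is bounded and Lipschitz. This covers $\Sigma_\theta$, $A(\theta)$ and $\mathsf E_\theta[(r-\rho(\theta))\phi]$. Finally, Assumption 4.2 gives $\|A(\theta)^{-1}\|\le1/\lambda$. The identity $A_1^{-1}-A_2^{-1}=A_1^{-1}(A_2-A_1)A_2^{-1}$ then shows that $A(\theta)^{-1}$ is Lipschitz, and so is $w^*(\theta)$ by (5). ∎

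**Lemma A.4.** If $F_t=O(1)$ and $\zeta_t$ is any of the three step size sequences, then $\big|\langle(F_{t+1}-F_t)/\zeta_t\rangle\big|=O(\delta_T)$.

*Proof.* Suppose $|F_t|\le K$. Since $1/\zeta_t$ is increasing, summation by parts gives

$$
\Big|\sum_{t<T}\frac{F_{t+1}-F_t}{\zeta_t}\Big|=\Big|\frac{F_T}{\zeta_{T-1}}-\frac{F_0}{\zeta_0}-\sum_{t=1}^{T-1}F_t\Big(\frac1{\zeta_t}-\frac1{\zeta_{t-1}}\Big)\Big|\le\frac{2K}{\zeta_{T-1}}=O\Big(\frac1{\gamma_{T-1}}\Big).
$$

Take expectations and divide by $T$. ∎
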